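# Robustness of MMD Graph Kernels: A Correction and a Short Proof via Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the main theoretical result of Sun & Fan (2024), a robustness bound for the vanilla and deep MMD graph kernels. First, we show that both versions of the bound are false as published, so neither has a proof at its stated strength. Secondly, we prove a corrected bound for both kernels, valid for every bandwidth and depth, using one triangle inequality and three lemmas of a few lines each. Thirdly, we recover the published inequalities, with their exact constants, under explicit additional conditions.

## 1 INTRODUCTION

The MMD graph kernel (MMD-GK) of Sun & Fan (2024) propagates node features along edges and compares the resulting point clouds by maximum mean discrepancy (MMD). Its deep version propagates with a graph convolutional network. Theorems 1 and 2 of that paper bound the increase in squared distance when edges and features are perturbed. Their proof expands each Gaussian kernel value separately, treats within-graph and between-graph terms by different estimates, and sums quartic error terms over all node pairs.

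However, this argument has two drawbacks. It runs to several pages, and its conclusion is incorrect: one counterexample has only two nodes, and another defeats every finite family of bandwidths.

In this study, we avoid expanding the kernel. MMD is a distance between averages in a Hilbert space, so it suffices to bound how far each average moves. This gives a corrected bound (Theorem 1). We do not prove the published statements in full, since they are false (Proposition 1), but we prove them unchanged under additional conditions (Theorem 2). No result of Sun & Fan is used.

## 2 PRELIMINARY

**Definition 1.** *(Graph and Perturbation)* A graph $G=(A,X,Y)$ consists of the adjacency matrix $A$ of a simple undirected graph, node attributes $X$ and node labels $Y$. Put
$$Z=(X,Y),\qquad \tilde A=A+I,\qquad D=\operatorname{diag}(\tilde A\mathbf 1),\qquad U=D^{-1/2}\tilde AD^{-1/2}.$$
A perturbed graph $\tilde G$ has features $Z+\Delta_Z$ and a symmetric nonnegative adjacency matrix $A+\Delta_A$. Its matrices $D',U'$ are defined in the same way, and $\Delta_D=D'^{1/2}D^{-1/2}-I$.

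**Definition 2.** *(Propagated Features)* Let $Z^{(0)}=Z$ and $Z^{(t)}=\sigma(UZ^{(t-1)}W^{(t)})$ for $1\le t\le l$, and define $\tilde Z^{(t)}$ likewise from $\tilde G$. Here $\|W^{(t)}\|_2\le\beta_{W^{(t)}}$, and the entrywise activation $\sigma$ is $\rho$-Lipschitz with $\sigma(0)=0$. Write
$$\Lambda_t=\rho^t\prod_{j\le t}\beta_{W^{(j)}},\qquad \Lambda=\Lambda_l.$$
This is Deep MMD-GK. Vanilla MMD-GK is the case $\sigma=\mathrm{id}$, $W^{(t)}=I$, $\Lambda=1$.

Sun & Fan use $\sigma(0)=0$ implicitly in their proof, and their LeakyReLU activation satisfies it. Appendix B.1 also treats $\sigma(0)\ne0$.

**Definition 3.** *(Estimated MMD)* Let $\phi$ be a feature map of $k_h(x,y)=e^{-\|x-y\|^2/h}$, and let $\mu(H)$ be the average of $\phi$ over the rows of a matrix $H$. For a family $\mathcal K$ of such kernels, set
$$\hat d_h(H,H')=\|\mu(H)-\mu(H')\|,\qquad \hat d_{\mathcal K}=\sup_{k_h\in\mathcal K}\hat d_h .$$
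The quantity to be bounded is
$$\bar\Delta=\hat d^2_{\mathcal K}(\tilde Z_1^{(l)},\tilde Z_2^{(l)})-\hat d^2_{\mathcal K}(Z_1^{(l)},Z_2^{(l)}).$$
As in Eq. 16 of Sun & Fan, $h$ denotes a bandwidth that is optimal for the perturbed pair.

Their hypotheses are in force throughout.

**Assumption 1.** For $i=1,2$, the graph $G_i$ has $n$ nodes and minimum degree $\alpha$, and
$$\|A_i\|_2\le\beta_A,\qquad \|X_i\|_2\le\beta_X,\qquad \|Y_i\|_2\le\beta_Y,\qquad \|Z_i\|_F\le\eta.$$

We fix $l\ge1$ and abbreviate
$$a_i=\|\Delta_{A_i}\|_2,\qquad \epsilon=2\Big(\frac{1+\beta_A}{1+\alpha}\Big)^l(\beta_X+\beta_Y).$$

## 3 THE PUBLISHED BOUNDS

Let $\kappa_i=\min(\mathbf 1^\top\Delta_{A_i})$ and $m_i=1+\alpha+\kappa_i$. Sun & Fan assert that
$$\bar\Delta\le B:=\Big(\frac4{h^2}+\frac{2\epsilon^4}{h^4}\Big)\Big(2\Delta_{G_1}^4+2\Delta_{G_2}^4+nS^2+\frac{\epsilon}{\sqrt n}S\Big),\qquad S=\Delta_{G_1}+\Delta_{G_2}. \tag{1}$$
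For vanilla MMD-GK, they take
$$\Delta_{G_i}=2\eta\, b_i^l+\Big(\frac{2\beta_A+a_i}{m_i}\Big)^l\|\Delta_{Z_i}\|_F,\qquad b_i=\frac{4\beta_A\|\Delta_{D_i}\|_2+a_i}{1+\alpha}. \tag{2}$$
For Deep MMD-GK, they take
$$\Delta_{G_i}=\frac{\Lambda}{m_i^l}\Big((\beta_A+a_i)^l\|\Delta_{Z_i}\|_F+\eta\sum_{j=0}^{l-1}\beta_A^j\,(2\beta_Aa_i+a_i^2)^{(l-j)/2}\Big). \tag{3}$$
Their statement omits the self-loops from the factor $D^{-1/2}$ in $\Delta_D$. We follow their proof and their remark that $\Delta_D=0$ when $\Delta_A=0$. The next result holds under either reading.

**Proposition 1.** *Inequality (1) is false with (2) and with (3). It can fail at $l=1$ with no edge changed. Moreover, there is a fixed pair of 16-node graphs and a fixed perturbation for which, given any finite family $\mathcal K$, it fails for all sufficiently large $l$.*

The examples are in Appendix A.

## 4 ROBUSTNESS ANALYSIS

### 4.1 CORRECTED BOUND

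**Theorem 1.** *For both MMD-GK and Deep MMD-GK,*
$$\bar\Delta\le\frac4h\left(\frac{(\delta_1+\delta_2)^2}{2n}+\frac{\min\{\Lambda\epsilon,\sqrt h\}}{\sqrt n}\,(\delta_1+\delta_2)\right), \tag{4}$$
*where*
$$\delta_i=\Lambda\big(\|\Delta_{Z_i}\|_F+l\eta\theta_i\big),\qquad \theta_i=\frac{a_i}{1+\alpha}+2\|\Delta_{D_i}\|_2+\|\Delta_{D_i}\|_2^2 .$$

The proof is in Appendix B.1. Compared with (1):

1) the quartic terms and the factor $\epsilon^4$ disappear;
2) the quadratic term carries $1/(2n)$ in place of $n$;
3) apart from the network gain $\Lambda$, the effect of an edge perturbation on $\delta_i$ is linear in $l$;
4) the prefactor is of order $1/h$, as Counter-example 1 shows it must be for large $h$.

### 4.2 RECOVERING THE PUBLISHED CONSTANTS

Put $\Gamma=1/h+\epsilon^4/(2h^3)$, so that the prefactor in (1) is $4\Gamma/h$. By the AM–GM inequality,
$$\Gamma\ge\max\{1/h,\ \epsilon^2/h^2\}. \tag{5}$$

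**Theorem 2.** *Suppose the perturbed graphs are simple and unweighted, $m_1,m_2>0$, and $h\le\max\{1,\epsilon\}$.*

*(a) For MMD-GK, (1) holds with (2) if $\beta_A\ge1$ and either no edge changes or $n\sqrt\Gamma\max_i b_i^l\ge1$.*

*(b) For Deep MMD-GK, (1) holds with (3) if $\epsilon\ge1$ and $\beta_A\ge\max_i m_i$.*

The proof is in Appendix B.2. Changing an edge of $G_i$ forces $b_i\ge1/(1+\alpha)$. The last condition in (a) is therefore automatic when $(1+\alpha)^l\le n$, and in particular when $l=1$.

By (5), all the conditions on $h,\epsilon,\beta_A$ and $b_i$ hold at every depth once
$$\beta_A\ge\max\{(1+\alpha)^2,m_1,m_2\},\qquad 2(\beta_X+\beta_Y)\ge\max\{1,h\}.$$
This can always be arranged by enlarging the upper bounds in Assumption 1.

## 5 RELATED WORK

**Maximum mean discrepancy.** The mean-embedding description of MMD is classical (Gretton et al., 2012). Lemma 1 below is a special case of the known domination of MMD by transport distances (Sriperumbudur et al., 2010; Vayer & Gribonval, 2023, Proposition 2). Wang & Fan (2024) use Lipschitz continuity of the squared MMD between node embeddings to obtain generalization bounds.

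**Stability of graph networks.** The layerwise recursion in Lemma 2 is that of Kenlay et al. (2020, Proposition 3), with a feature perturbation added. Comparing normalized adjacency matrices through the ratio of their degree matrices is standard in random graph theory (Oliveira, 2009; Chung & Radcliffe, 2011).

These tools are not new. Our contribution is the counterexamples, the short derivation of (4), and the recovery of the published constants. The only earlier argument for (1) that we know is the original one. Its estimate is reused in Theorem 5 of Sun & Fan and quoted by Wang et al. (2025, Proposition F.5) to prove their Theorem 4.4, so those derivations need to be revisited.

## 6 CONCLUSION

The published robustness bounds for MMD graph kernels fail in general. A triangle inequality for mean embeddings gives a valid replacement for both kernels at once, and the published constants can be recovered under explicit conditions. We do not claim that these conditions are necessary.

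## A EXAMPLE ILLUSTRATION

The first two examples prove Proposition 1. The last two concern only the deep kernel. In each, attributes are scalar, $Y=0$, only $G_1$ is perturbed, and all norm bounds take their smallest admissible values. Unless stated otherwise, $\sigma=\mathrm{id}$ and $W^{(t)}=I$, so the two kernels coincide.

**Counter-example 1 (bandwidth).** Let $G_1=G_2$ be a single edge with $X=0$. Take $l=1$, $\mathcal K=\{k_{100}\}$ and $\Delta_{X_1}=\mathbf 1$. Then $\epsilon=0$, $\Delta_{G_2}=0$, and $\Delta_{G_1}\le\sqrt2$ in both (2) and (3). Hence
$$B\le\frac{4(8+4)}{100^2}=0.0048,\qquad \bar\Delta=2(1-e^{-1/100})>0.0199 .$$
Theorem 1 gives the nearly exact bound $0.02$. In the original proof, the unjustified extra factor $1/h$ enters between Eqs. 24 and 25.

**Counter-example 2 (depth).** Let $G_1=G_2$ be two disjoint copies of $K_8$, and let $X$ be the indicator of the first copy. Then $n=16$, $\alpha=\beta_A=7$, $\eta=\sqrt8$, and $\epsilon=2\sqrt8$ for every $l$.

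Delete a perfect matching inside each clique and add a perfect matching between the cliques. Degrees are preserved, so $\kappa_1=0$ and $\Delta_{D_1}=0$. Let $z=2X-\mathbf 1$. The matrix $\Delta_{A_1}$ is a difference of two permutation matrices and sends $z$ to $-2z$, so $a_1=2$. Since $U'=U+\Delta_{A_1}/8$,
$$U^lX=X,\qquad U'^{\,l}X=\tfrac12\big(\mathbf 1+(3/4)^lz\big)\longrightarrow\tfrac12\mathbf 1 .$$
The original distance is zero. For each fixed bandwidth $h$, with $u=e^{-1/(4h)}$, the perturbed squared distance tends to
$$1+\frac{1+u^4}{2}-2u=\frac{(1-u)^2(u^2+2u+3)}2>0 .$$

On the other hand, $\Delta_{G_2}=0$, while $\Delta_{G_1}=2\sqrt8\cdot4^{-l}$ in (2) and $\Delta_{G_1}\le\sqrt8\,l\,(7/8)^l$ in (3). Thus $B\to0$ uniformly over any finite $\mathcal K$, and (1) fails for large $l$. With $\mathcal K=\{k_1\}$ and $l=10$, the vanilla case already has $\bar\Delta>0.12$ and $B<0.016$.

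Under the other reading of $\Delta_D$, we have $\|\Delta_{D_i}\|_2=\sqrt{8/7}-1\le1/14$. Then $b_i\le1/2$, and again $B\to0$.

Two steps of the original proof fail here. Its Eq. 35 inserts a factor $\|\Delta_D\|_2$, which is zero in this example. Its Appendix D.2 uses $\|U\|_2\le\beta_A/(1+\alpha)=7/8$, whereas $\|U\|_2=1$.

**Counter-example 3 (weights).** Take two single edges with $l=1$, $\mathcal K=\{k_1\}$ and $W^{(1)}=wI$. Let $X_1=\mathbf 1/w$, $X_2=0$ and $\Delta_{X_1}=\mathbf 1/(10w)$. For every $w>0$,
$$\bar\Delta=2(e^{-1}-e^{-1.21})>0.13,\qquad \Delta_{G_1}=\frac1{10\sqrt2}.$$
As $w\to\infty$, we have $\epsilon\to0$ and $B\to0.0402$. This is why $\epsilon$ is multiplied by $\Lambda$ in (4).

**Counter-example 4 (activation).** The condition $\sigma(0)=0$ cannot simply be omitted. Take two triangles with $Z=0$, $\sigma(x)=x+1$ and $l=2$, and delete one edge. Then $B=0$. The output columns are $U'\mathbf 1+\mathbf 1$ for the perturbed graph and $2\cdot\mathbf 1$ for the triangle. Since $U'\mathbf 1\ne\mathbf 1$ and the Gaussian kernel is strictly positive definite, $\bar\Delta>0$.

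## B PROOF FOR THEOREMS

### B.1 PROOF OF THEOREM 1

We use three lemmas, proved in Appendix C.

**Lemma 1.** *If $H,H'$ have $n$ rows, then $\hat d_h(H,H')\le\sqrt{2/(nh)}\,\|H-H'\|_F$.*

**Lemma 2.** *$\|\tilde Z_i^{(l)}-Z_i^{(l)}\|_F\le\delta_i$.*

**Lemma 3.** *Every row of $Z_i^{(l)}$ has norm at most $\Lambda\epsilon/2$.*

*Proof of Theorem 1.* Put $d=\hat d_h(Z_1^{(l)},Z_2^{(l)})$ and $\tau=\sqrt{2/(nh)}\,(\delta_1+\delta_2)$. By the triangle inequality and Lemmas 1 and 2,
$$\hat d_h(\tilde Z_1^{(l)},\tilde Z_2^{(l)})\le d+\tau.$$
The bandwidth $h$ is optimal for the perturbed pair, and $d\le\hat d_{\mathcal K}(Z_1^{(l)},Z_2^{(l)})$. Therefore
$$\bar\Delta\le(d+\tau)^2-d^2=\tau^2+2d\tau .$$
Lemmas 1 and 3 give $d\le\sqrt{2/h}\,\Lambda\epsilon$, and $0\le k_h\le1$ gives $d\le\sqrt2$. Substituting $d\le\sqrt{2/h}\,\min\{\Lambda\epsilon,\sqrt h\}$ yields (4). $\square$

**Remark.** If $\sigma(0)\neq0$, a layer of width $w_t$ adds at most $|\sigma(0)|\sqrt{nw_t}$ to the Frobenius bound on the features. For $\Lambda>0$, the same proof then gives (4) with $\sqrt h$ in place of the minimum and $\eta+|\sigma(0)|\sum_{t=1}^{l-1}\sqrt{nw_t}/\Lambda_t$ in place of $\eta$. Lemma 3 is not needed for this version.

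### B.2 PROOF OF THEOREM 2

*Proof.* By (5), $\Gamma\ge1$. Write (2) or (3) as
$$\Delta_{G_i}=\Lambda\big(p_i\|\Delta_{Z_i}\|_F+q_i\eta\big).$$
Then $p_i\ge1$. In (b) this is immediate. In (a) it follows from $\beta_A\ge1$ and
$$\alpha\le\mathbf 1^\top A_i\mathbf 1/n\le\beta_A,\qquad \kappa_i\le\mathbf 1^\top\Delta_{A_i}\mathbf 1/n\le a_i.$$

*Suppose no edge changes.* Then $\theta_i=0$, so $\delta_i\le\Delta_{G_i}$. Also $\min\{\Lambda\epsilon,\sqrt h\}\le\epsilon$, because $\Lambda=1$ in (a) and $h\le\epsilon\le\epsilon^2$ in (b). Thus (4) implies (1) term by term.

*Suppose some edge changes.* We claim that $n\sqrt\Gamma\,q_i\ge\sqrt2$ for some $i$. In (a) this follows from $q_i=2b_i^l$. In (b), choose $i$ with $\Delta_{A_i}\ne0$, so that $a_i\ge1$. A node of degree $\alpha$ has new degree between $\alpha+\kappa_i$ and $n-1$, so $m_i\le n$. The term $j=l-1$ of (3) now gives $q_i\ge\sqrt{2/m_i}\ge\sqrt2/n$, proving the claim.

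By the claim and (6) in Appendix C.2,
$$\|\tilde Z_1^{(l)}-\tilde Z_2^{(l)}\|_F\le\Lambda\big(\|\Delta_{Z_1}\|_F+\|\Delta_{Z_2}\|_F+2\eta\big)\le n\sqrt{2\Gamma}\,S .$$
Lemma 1 then shows that $B$ bounds the entire perturbed squared distance:
$$\bar\Delta\le\hat d_h^2(\tilde Z_1^{(l)},\tilde Z_2^{(l)})\le\frac{4\Gamma}{h}\,nS^2\le B.\qquad\square$$

## C PROOF FOR LEMMAS

We drop the graph index $i$.

### C.1 PROOF FOR LEMMA 1

*Proof.* We have $\|\phi(x)-\phi(y)\|^2=2-2e^{-\|x-y\|^2/h}\le2\|x-y\|^2/h$. By convexity of the squared norm,
$$\hat d_h^2(H,H')\le\frac1n\sum_{v=1}^n\|\phi(H_v)-\phi(H'_v)\|^2\le\frac2{nh}\|H-H'\|_F^2.\qquad\square$$

### C.2 PROOF FOR LEMMA 2

*Proof.* Both $U$ and $U'$ are symmetric and similar to stochastic matrices, so they have spectral norm $1$. The map $H\mapsto\sigma(HW^{(t)})$ fixes $0$ and is $\rho\beta_{W^{(t)}}$-Lipschitz in the Frobenius norm. Hence
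$$\|Z^{(t)}\|_F\le\Lambda_t\eta,\qquad\|\tilde Z^{(t)}\|_F\le\Lambda_t(\eta+\|\Delta_Z\|_F). \tag{6}$$
The definition of $\Delta_D$ gives
$$(I+\Delta_D)\,U'\,(I+\Delta_D)=U+D^{-1/2}\Delta_AD^{-1/2}.$$
Expanding the left side and using $D_{vv}\ge1+\alpha$ shows that $\|U'-U\|_2\le\theta$. Thus $E_t=\|\tilde Z^{(t)}-Z^{(t)}\|_F$ satisfies
$$E_t\le\rho\beta_{W^{(t)}}\big\|U'(\tilde Z^{(t-1)}-Z^{(t-1)})+(U'-U)Z^{(t-1)}\big\|_F\le\rho\beta_{W^{(t)}}E_{t-1}+\Lambda_t\eta\theta .$$
By induction, $E_t\le\Lambda_t(\|\Delta_Z\|_F+t\eta\theta)$. $\square$

### C.3 PROOF FOR LEMMA 3

*Proof.* Let $s_v=\sqrt{D_{vv}}$ and $c=(\beta_X+\beta_Y)/(1+\alpha)$. We show that $\|Z_v^{(t)}\|\le\Lambda_t\,c\,s_v$ for all $t\ge1$.

Row $v$ of $U$ has $s_v^2$ nonzero entries, each at most $1/(1+\alpha)$, so its norm is at most $s_v/(1+\alpha)$. Together with $\|Z\|_2\le\beta_X+\beta_Y$, this proves the case $t=1$. For $t\ge2$, since $U$ is entrywise nonnegative and $Us=s$,
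$$\|Z_v^{(t)}\|\le\rho\beta_{W^{(t)}}\sum_uU_{vu}\|Z_u^{(t-1)}\|\le\Lambda_t\,c\,s_v .$$
Finally, $s_v=\|\tilde Ae_v\|\le1+\beta_A$ and $\beta_A\ge\mathbf 1^\top A\mathbf 1/n\ge\alpha$, so $c\,s_v\le\epsilon/2$. $\square$
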